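\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf\Large Hidden convexity of the optimal dividend problem for the dual model with several assets and proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ \ We study a company that spreads its reserves over cash and any number of assets, all traded with proportional transaction costs and without borrowing or short sales. Its cash flow is a spectrally positive L\'evy process with finite positive mean. The returns are correlated Brownian motions whose drifts lie below the discount rate. We prove that maximizing dividends until ruin is equivalent to a linear control problem, namely the problem with compulsory capital injections at one critical cost. Hence, in every dimension and for every distribution of gains, the value function is concave, optimal strategies exist and are characterized by shadow prices, and each of them pays dividends at a cash barrier that depends on the portfolio. When injections are optional, it is optimal either to make none or never to close. When cash earns no return and the mean returns are nonnegative, we also find in closed form the exact levels of the transaction costs below which a company holding only cash gains from investing.

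\medskip
\noindent{\it Key words and phrases.} Barrier strategy, capital injections, dual model, multidimensional singular control, shadow price, transaction costs.

\section{\normalsize INTRODUCTION}

De Finetti [9] proposed to value a company by the largest expected present value of the dividends that it can pay before ruin. Shreve et al.\ [19] solved this problem for a class of diffusions, together with the companion problem in which ruin is prevented by capital injections. L{\o}kka and Zervos [16] made the injections optional in the Brownian model and found that one should either always or never rescue the company; see Gu\'erin et al.\ [10] for a recent extension. Noba [17] solved the problem with compulsory injections for L\'evy processes with two-sided jumps. For the dual model, in which steady expenses are offset by random gains, barrier strategies were studied by Avanzi et al.\ [1,2], and Bayraktar et al.\ [4] proved that they are optimal for every distribution of gains. Yin and Yuen [20] then added a random return on investment and considered the three problems with no, compulsory and optional injections. In their model the whole surplus is kept in a single asset.

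All these works have one reserve. If the company chooses its investments and pays for trading them, then each holding becomes a state variable, and scale functions and smooth fit no longer produce a candidate solution. For an individual investor, the theory of transaction costs rests on the concavity of the value function; see Davis and Norman [8], Kallsen and Muhle-Karbe [12], and Chen and Qian [7]. Bi and Meng [6] considered an insurer with a diffusion surplus and one costly stock. For dividends until ruin, however, concavity is itself in doubt. Azcue and Muler [3] showed that it can fail for an insurer even when trading is free. Pierre et al.\ [18] studied a firm with costly investment, whose value need not be concave, by viscosity and numerical methods. With compulsory injections, concavity follows by averaging two strategies, as in Kulenko and Schmidli [13]. This argument is applied in [20, Lemma 3.3] to the problem with ruin, but there it meets an obstacle. Once one of the two companies is ruined, their average receives only a fraction of the cash flow and is no longer a trajectory of the model.

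In this paper, we remove this obstacle for the dual model with any number of assets. We assume Brownian returns with drifts below the discount rate, and exclude borrowing and short sales. The main result, Theorem 4.1, says that the problem with ruin has the same value function, and up to ruin the same optimal strategies, as the problem with compulsory injections at one cost $\beta^*$. In one dimension such a relation can be read off from the solutions in [4,16,19], once both problems have been solved. We prove it before solving either, by showing that an optimal company sells all its assets before it raises capital. Convex methods then give existence, a necessary and sufficient condition for optimality, an explicit bound on the reserves, and the barrier form of every optimal dividend policy. They also give the alternative of L{\o}kka and Zervos in every dimension (Theorem 5.1). When cash earns no return and the mean returns are nonnegative, Theorem 4.2 decides in closed form whether access to the market improves on the solution in [4]. We make no claim about uniqueness of the optimal strategy or smoothness of the free boundaries.

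Section 2 describes the model. Section 3 treats compulsory injections. It comes first because the problem without injections is deduced from it in Section 4. Optional injections are considered in Section 5.

\section{\normalsize Problem formulation}

The cash flow $P$ is a L\'evy process with $P_0=0$, no negative jumps and L\'evy measure $\Pi$. We assume that $P$ is not nondecreasing and that $0<\mu=E[P_1]<\infty$. Then $\psi(\theta)=\log E[e^{-\theta P_1}]$ tends to infinity as $\theta\to\infty$.

The company has a cash account, indexed by $0$, and $d\ge0$ asset accounts. Account $i$ has the return and price processes
$$R^i_t=r_it+\sigma_iW^i_t,\qquad S^i_t=\exp\{R^i_t-\tfrac12\sigma_i^2t\},\qquad 0\le i\le d,$$
where $\sigma_i\ge0$ and $W^i$ is a standard Brownian motion. The vector $(P,R^0,\dots,R^d)$ is a L\'evy process, and $\{{\cal F}_t\}$ is its augmented natural filtration. The correlations are arbitrary, and we write $[P,R^i]_t=a_it$.

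Holdings are measured at their selling price, and it costs $\kappa_i$ in cash to increase account $i\ge1$ by one. The shareholders receive $\alpha$ per unit of dividends, pay $\beta$ per unit of injected capital, and discount at rate $\delta>0$. Throughout,
\begin{equation}\label{ass}
r_i<\delta\quad(0\le i\le d),\qquad \kappa_i>1\quad(1\le i\le d),\qquad 0<\alpha<\beta .
\end{equation}
Some bound on $r_i$ is needed. If $r_i>\delta$, then injecting capital and holding it in account $i$ for a long time yields an arbitrarily large reward.

A strategy $\xi$ consists of nondecreasing adapted c\`adl\`ag processes $K^j$ with $K^j_{0-}=0$. Each moves the holdings in a direction $u_j$ and earns a reward $c_j$ per unit. With $e_0,\dots,e_d$ the unit vectors, they are the following.
\begin{center}
\begin{tabular}{lccc}
 & $K^j$ & $u_j$ & $c_j$\\ \hline
dividends & $L$ & $-e_0$ & $\alpha$\\
capital injections & $G$ & $e_0$ & $-\beta$\\
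sales of asset $i$ & $A^i$ & $e_0-e_i$ & $0$\\
purchases of asset $i$ & $B^i$ & $e_i-\kappa_ie_0$ & $0$
\end{tabular}
\end{center}
Put $k=\sum_ju_jK^j$. Starting from $U_{0-}=x$, the holdings $U=(U^0,\dots,U^d)$ and the accumulated reward $J$ are given by
\begin{equation}\label{sde}
U^i_t=x_i+{\bf 1}_{\{i=0\}}P_t+\int_0^tU^i_{s-}dR^i_s+k^i_t,\qquad
J_t=\int_{[0,t]}e^{-\delta s}(\alpha\,dL_s-\beta\,dG_s).
\end{equation}
Inequalities between vectors are componentwise, and $\bar x=\sum_ix_i$ is the liquidation value. Integrals without limits are over $[0,\infty)$. Discounted terms at an infinite time are zero.

For an adapted c\`adl\`ag process $f$ of finite variation with $f_{0-}=0$, put $\|f\|=E\int e^{-\delta t}|df_t|$. If $f$ takes values in $\R^{d+1}$ and $\|f\|<\infty$, we call it a \emph{flow}. It generates the holdings $I(f)^i_t=S^i_t\int_{[0,t]}df^i_s/S^i_s$. Thus $U=\hat U+I(k)$, where $\hat U$ is the uncontrolled process. Since $e^{-r_it}S^i_t$ is a martingale, Fubini's theorem and optional projection give
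\begin{equation}\label{carry}
(\delta-r_i)\,E\int e^{-\delta t}I(f)^i_t\,dt=E\int e^{-\delta t}df^i_t .
\end{equation}
For nondecreasing $f^i$ this holds with infinite values allowed.

We consider the three problems of [20].

\emph{No injections.} Here $x\ge0$ and $G\equiv0$. Ruin occurs at $\tau=\inf\{t\ge0:U_t=0\}$, and we require $U\ge0$ up to $\tau$. So a company without cash must sell assets, and it is ruined when nothing is left. The value function is $V_d(x)=\sup E[J_\tau]$.

\emph{Compulsory injections.} Let $\Xi_c(x)$ be the set of strategies with $\|G\|<\infty$ and $U_t\ge0$ for all $t\ge0$. Put
$$V(x;\xi)=\alpha\|L\|-\beta\|G\|,\qquad H_\beta(x)=\sup_{\xi\in\Xi_c(x)}V(x;\xi).$$
Here we allow all $x\in\R^{d+1}$, negative components being covered at time $0$.

\emph{No constraints.} Here $x\ge0$, and the company also chooses a stopping time $\tau$ at which it closes. We require $\|G\|<\infty$, $U\ge0$ up to $\tau$, and $U_\tau=0$ on $\{\tau<\infty\}$. The value function is $V_*(x)=\sup E[J_\tau]$.

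The model of [20] is the case in which $d=0$ and $P$ is a jump-diffusion.

\section{\normalsize Optimal dividend problem with capital injections}

In this section $\beta$ is fixed and $H=H_\beta$. Put $g_j(z)=-c_j-z\cdot u_j$ and
$$\Theta=\{z:\ g_j(z)\ge0\text{ for all }j\}=\{z:\ \alpha\le z_0\le\beta,\ z_0\le z_i\le\kappa_iz_0\text{ for }i\ge1\}.$$
The set of supergradients of $H$ at $x$ is denoted by $\partial H(x)$.

\medskip
\noindent{\bf 3.1 Existence and the timing of injections}

\begin{lemma}\label{exist}
If $\xi\in\Xi_c(x)$, then every $\|K^j\|$ is finite and $V(x;\xi)=\alpha(\bar x+\mu/\delta)-{\cal C}(\xi)$, where
\begin{equation}\label{cost}
{\cal C}(\xi)=(\beta-\alpha)\|G\|+\alpha\sum_{i\ge1}(\kappa_i-1)\|B^i\|+\alpha\sum_{i\ge0}(\delta-r_i)E\int e^{-\delta t}U^i_t\,dt .
\end{equation}
The function $H$ is finite and concave, $\partial H(x)\subset\Theta$, and an optimal strategy exists for every $x$.
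\end{lemma}

\noindent{\bf Proof.} By \eqref{sde},
$$e^{-\delta t}\bar U_t+\int_{[0,t]}e^{-\delta s}\Big(dL_s+\sum_{i\ge1}(\kappa_i-1)dB^i_s+\sum_{i\ge0}(\delta-r_i)U^i_s\,ds-dG_s-\mu\,ds\Big)$$
is a local martingale starting from $\bar x$. Localization and Fatou's lemma show that $\|L\|$, $\|B^i\|$ and $E\int e^{-\delta t}\bar U_t\,dt$ are finite, and so is $E[e^{-\delta T}\bar U_T]$ for every stopping time $T$. Also $\|A^i\|\le x_i+\|B^i\|$ by \eqref{carry}. The mean of $\hat U^i_t$ solves $y'=r_iy+\mu{\bf 1}_{\{i=0\}}$. Hence \eqref{carry} gives
$$(\delta-r_i)E\int e^{-\delta t}U^i_t\,dt=x_i+{\bf 1}_{\{i=0\}}\frac\mu\delta+E\int e^{-\delta t}dk^i_t .$$
Summing over $i$ yields the formula for $V(x;\xi)$.

For $\varepsilon>0$, let $\xi^\varepsilon$ start from $0$, buy nothing, and reflect the cash in $[0,\varepsilon]$. Apply It\^o's formula to $e^{-\delta t}((\varepsilon-U^0_t)^+)^3$. The drift is bounded by a constant times $e^{-\delta t}$, dividends contribute nothing, and injections contribute $-3\varepsilon^2e^{-\delta t}dG_t$. So $\|G\|<\infty$ and $\xi^\varepsilon\in\Xi_c(0)$. Since the $u_j$ positively span $\R^{d+1}$, any $x$ can be moved to $0$ at time $0$. Thus $H$ is finite. It is concave because the dynamics, constraints and reward are affine in $(x,\xi)$. An initial transaction gives $H(x-u_j)\ge H(x)+c_j$, whence $\partial H(x)\subset\Theta$.

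Along a maximizing sequence, \eqref{cost} and the bounds above show that all $\|K^j\|$ stay bounded. We use the Koml\'os theorem of Kabanov [11, Lemma 3.5]: optional random measures on a compact interval with bounded expected masses have a subsequence which, together with all its further subsequences, converges weakly a.s.\ in the Ces\`aro sense to an optional random measure. Apply it to $e^{-\delta t}dK^j_t$ on $[0,\infty]$, and let $\xi$ be given by the limits restricted to $[0,\infty)$. The Ces\`aro means are still maximizing. Since $S^i$ is continuous, their holdings converge to those of $\xi$ at every continuity point of $\xi$. Hence $U\ge0$, and Fatou's lemma in \eqref{cost} shows that $\xi$ is optimal. \hfill$\Box$

\medskip
We use dynamic programming in the following form. If the holdings at a stopping time $T$ are $\zeta$, with $E[e^{-\delta T}|\zeta|]<\infty$, then the best expected further reward is $E[e^{-\delta T}H(\zeta)]$. The upper bound follows by conditioning on ${\cal F}_T$. For the lower bound, move $\zeta$ to the nearest point of a fine lattice, follow an optimal strategy from there, and use that $H$ is Lipschitz. Consequently, for an optimal strategy,
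\begin{equation}\label{dpp}
J_T+e^{-\delta T}H(U_T)=E[J_\infty\mid{\cal F}_T]\quad\text{for every stopping time }T.
\end{equation}

The next lemma is the link between the three problems.

\begin{lemma}\label{peck}
Let $x\ge0$ and let $\xi\in\Xi_c(x)$ be optimal. Then $dG$ is carried by $\{t:U_t=0\}$, and $G$ has no jumps.
\end{lemma}

\noindent{\bf Proof.} Fix $i$ and put
$$y_t=\frac{U^i_t}{S^i_t}-\int_{[0,t]}\frac{dG_s}{S^i_s},\qquad \rho_t=\sup_{s\le t}y_s^-,\qquad \tilde G_t=\int_{[0,t]}S^i_s\,d\rho_s,$$
with $\rho_{0-}=0$. Then $y+\rho\ge0$ is the Skorokhod reflection of $y$, and $d\rho$ is carried by $\{y+\rho=0\}$. Since $U^i\ge0$, we have $\rho_t\le\int_{[0,t]}dG_s/S^i_s$.

If $i=0$, replace $G$ by $\tilde G$. If $i\ge1$, replace $(G,A^i)$ by $(\tilde G,A^i+G-\tilde G)$. The last process is nondecreasing. Indeed, $y_t=x_i+\int_{[0,t]}(dB^i-dA^i-dG)/S^i$ with $x_i\ge0$, so $d\rho\le(dA^i+dG)/S^i$.

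In both cases only account $i$ changes. It becomes $\tilde U^i=S^i(y+\rho)$, and $0\le\tilde U^i\le U^i$. The dividends are unchanged, while \eqref{carry} gives
$$\|G\|-\|\tilde G\|=(\delta-r_i)E\int e^{-\delta t}(U^i_t-\tilde U^i_t)\,dt\ge0 .$$
Optimality forces $\tilde U^i=U^i$ and hence $\tilde G=G$. So $dG$ is carried by $\{U^i=0\}$. Since $i$ was arbitrary, the first assertion follows.

The measures $dL$ and $dG$ are mutually singular, since cancelling their common part gains $\beta-\alpha$ per unit. So are $dA^i$ and $dB^i$, since cancelling their common part frees $\kappa_i-1$ per unit for dividends. Suppose that $\Delta G_t>0$. Then $U_t=0$ and $\Delta L_t=0$. Also $\Delta B^i_t\le\Delta A^i_t$, so $\Delta B^i_t=0$. Therefore
\begin{equation}\label{jump}
\Delta G_t=-(\bar U_{t-}+\Delta P_t),
\end{equation}
which is impossible because $\Delta P_t\ge0$. \hfill$\Box$

\medskip
\noindent{\bf 3.2 Verification theorem and its converse}

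\smallskip
A \emph{price system} is an adapted c\`adl\`ag process $Q$ with values in $\Theta$ such that each $M^i_t=e^{-\delta t}S^i_tQ^i_t$ is a supermartingale. By \eqref{ass}, $\sup_tM^i_t$ is integrable and $M^i_\infty=0$. Hence $M^i_t=E[\Gamma^i_\infty-\Gamma^i_t\mid{\cal F}_t]$ for a predictable nondecreasing process $\Gamma^i$ with $\Gamma^i_0=0$. We say that $Q$ \emph{supports} $\xi$ if, almost surely,
\begin{equation}\label{slack}
\int g_j(Q_t)\,dK^j_t=0\ \text{ for all }j,\qquad \int U^i_{t-}\,d\Gamma^i_t=0\ \text{ for all }i.
\end{equation}
Thus dividends are paid only when $Q^0=\alpha$. Asset $i$ is sold only when its shadow price $Q^i/Q^0$ equals $1$, and bought only when it equals $\kappa_i$. The idea of constructing shadow prices from the marginal value of endowments, when short sales are excluded, is due to Loewenstein [15]; see also Benedetti et al.\ [5].

\begin{theorem}\label{verif}
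Let $x\ge0$. A strategy $\xi\in\Xi_c(x)$ is optimal if and only if some price system $Q$ supports it. In that case $Q$ can be chosen so that $Q_t\in\partial H(U_t)$ for all $t$, almost surely.
\end{theorem}

\noindent{\bf Proof.} For any price system and any strategy in $\Xi_c(x)$,
\begin{equation}\label{val}
V(x;\xi)=-E\int e^{-\delta t}Q_t\cdot dk_t-\sum_jE\int e^{-\delta t}g_j(Q_t)\,dK^j_t .
\end{equation}
For any flow $f$, optional projection and Fubini's theorem give
$$E\int e^{-\delta t}Q^i_t\,df^i_t=E\int(\Gamma^i_\infty-\Gamma^i_t)\frac{df^i_t}{S^i_t}=E\int I(f)^i_{t-}\frac{d\Gamma^i_t}{S^i_t}.$$
If $Q$ supports $\xi$ and $\tilde\xi\in\Xi_c(x)$, we take $f=\tilde k-k$ and obtain
$$V(x;\tilde\xi)-V(x;\xi)\le-\sum_iE\int(\tilde U^i_{t-}-U^i_{t-})\frac{d\Gamma^i_t}{S^i_t}\le0 .$$

Conversely, let $\xi$ be optimal.

\emph{Step 1: construction of $Q$.} For a flow $f$, let $\Phi(f)$ be the supremum of $\alpha\|\tilde L\|-\beta\|\tilde G\|$ over the strategies $\tilde\xi$ with finite norms such that $\tilde U+I(f)\ge0$. Then $\Phi$ is concave and $\Phi(0)=H(x)$. It is Lipschitz, since the controls can produce any flow at a cost bounded by a constant times its norm. By the Hahn--Banach theorem there is a continuous linear functional $\Lambda$ with $\Phi(f)\le H(x)+\Lambda(f)$ for all $f$. For each $t$ there is a bounded ${\cal F}_t$-measurable vector $q_t$ such that
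$$\Lambda(\zeta{\bf 1}_{[t,\infty)})=e^{-\delta t}E[q_t\cdot\zeta],\qquad \zeta\in L^1({\cal F}_t;\R^{d+1}).$$
Dynamic programming gives $\Phi(\zeta{\bf 1}_{[t,\infty)})\ge H(x)+e^{-\delta t}E[H(U_t+\zeta)-H(U_t)]$. Hence $q_t\in\partial H(U_t)$ a.s.

If $I(f)\ge0$, then $\Phi(f)\ge\Phi(0)$ and so $\Lambda(f)\ge0$. Take $f={\bf 1}_F(S^i_s{\bf 1}_{[s,\infty)}-S^i_t{\bf 1}_{[t,\infty)})e_i$ with $s<t$ and $F\in{\cal F}_s$. This shows that $e^{-\delta t}S^i_tq^i_t$ is a supermartingale. Let $Q_t$ be the right limit of $q$ along the rationals. Since $\partial H$ has a closed graph, $Q_t\in\partial H(U_t)$ for all $t$, and $Q$ is a price system. Moreover, $Q_t=q_t$ a.s.\ for each $t$ outside a countable set.

\emph{Step 2: proof of \eqref{slack}.} Let $h\downarrow0$ along a sequence for which $h,2h,\dots$ avoid that countable set. Put $n^i=U^i/S^i$ and $\hat n^i=\hat U^i/S^i$. Define the flow $f^h$ by $I(f^h)_t=0$ for $t<h$ and
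$$\frac{I(f^h)^i_t}{S^i_t}=\int_{[0,lh]}\frac{dk^i_s}{S^i_s}-(n^i_{lh}\wedge1),\qquad lh\le t<(l+1)h,\quad l\ge1 .$$
A company that receives $f^h$ and does nothing holds $\nu^i=\hat n^i+I(f^h)^i/S^i$ units of account $i$. For $lh\le t<(l+1)h$ and $l\ge0$,
$$\nu^i_t\ge\hat n^i_t-\hat n^i_{lh}\qquad\text{and}\qquad \nu^i_t\ge-1-\int_{[0,t]}|dk^i_s|/S^i_s .$$
For $i\ge1$ the process $\hat n^i$ is constant, so $\nu^i\ge0$. The process $\hat n^0$ is c\`adl\`ag with no negative jumps, so $\rho^h_t=\sup_{s\le t}(\nu^0_s)^-\to0$ a.s. The injections $S^0d\rho^h$ keep the cash nonnegative. Their norm tends to $0$, by \eqref{carry}, the second bound and dominated convergence. Therefore $\liminf\Phi(f^h)\ge0$, and $\liminf\Lambda(f^h)\ge-H(x)$.

Let $t^h$ be the first of $h,2h,\dots$ that is at least $t$. Then
$$\Lambda(f^h)=\sum_iE\int M^i_{t^h}\frac{dk^i_t}{S^i_t}-\sum_i\sum_{l\ge1}E\big[(n^i_{lh}\wedge1)(\Gamma^i_{(l+1)h}-\Gamma^i_{lh})\big].$$
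For $h\le1$, the ratio $M^i_{t^h}/S^i_t$ is bounded by a constant times $e^{-\delta t}\sup_{t\le s\le t+1}S^i_s/S^i_t$, whose optional projection is a constant times $e^{-\delta t}$. Dominated convergence now gives
$$E\int e^{-\delta t}Q_t\cdot dk_t-\sum_iE\int(n^i_{t-}\wedge1)\,d\Gamma^i_t\ge-H(x)=-V(x;\xi).$$
By \eqref{val}, this says that
$$\sum_jE\int e^{-\delta t}g_j(Q_t)\,dK^j_t+\sum_iE\int(n^i_{t-}\wedge1)\,d\Gamma^i_t\le0.$$
Every term is nonnegative, so \eqref{slack} holds. \hfill$\Box$

\medskip
\noindent{\bf 3.3 Optimality of a dividend barrier}

\smallskip
Write $x=(x_0,y)$ and $U=(U^0,Y)$. With $\partial_0^+$ the right derivative in $x_0$, define
\begin{equation}\label{b}
b(y)=\inf\{x_0\ge0:\ \partial_0^+H(x_0,y)=\alpha\},\qquad y\ge0 .
\end{equation}
The function $\partial_0^+H$ is lower semicontinuous, nonincreasing in $x_0$ and at least $\alpha$. So for $x\ge0$ it equals $\alpha$ exactly on the closed set $\{x_0\ge b(y)\}$.

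\begin{theorem}\label{barrier}
The function $b$ is bounded. For $x\ge0$, every optimal $\xi\in\Xi_c(x)$ satisfies, almost surely,
\begin{itemize}
\item[(i)] $\sum_i(\delta-r_i)U^i_t\le\mu+\delta H(0)^-/\alpha$ for all $t\ge0$;
\item[(ii)] $dL$ is carried by $\{t:U^0_t\ge b(Y_t)\}$;
\item[(iii)] $U^0_t\le b(Y_t)$ for Lebesgue-almost every $t$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} Let $Q_t\in\partial H(U_t)$ be given by Theorem \ref{verif}.

(i) Fix $s$ and an ${\cal F}_s$-measurable $z\in\partial H(U_s)$, for instance $Q_s$. Put $\ell(w)=H(U_s)+z\cdot(w-U_s)$, so that $\ell\ge H$. Let $T=(s+h)\wedge\inf\{t>s:|U_t-U_s|\ge1\}$. It\^o's formula for $e^{-\delta t}\ell(U_t)$ and \eqref{dpp} give
\begin{align}
&E\Big[e^{-\delta T}(\ell-H)(U_T)+\sum_jg_j(z)\int_{(s,T]}e^{-\delta t}dK^j_t\,\Big|\,{\cal F}_s\Big]\nonumber\\
&\qquad=E\Big[\int_s^Te^{-\delta t}\Big(z_0\mu+\sum_ir_iz_iU^i_t-\delta\ell(U_t)\Big)dt\,\Big|\,{\cal F}_s\Big].\label{tangent}
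\end{align}
The left side is nonnegative. Dividing by $h$ and letting $h\downarrow0$, we get
$$z_0\mu+\sum_ir_iz_iU^i_s\ge\delta H(U_s)\ge\delta H(0)+\delta z\cdot U_s .$$
Since $z_i\ge z_0\ge\alpha$ and $U$ is right-continuous, (i) follows.

Next, suppose that $L_0=0$. Since no asset is both bought and sold at time $0$, we have $B^i_0\le U^i_0$ and $\bar x\le U^0_0+\sum_{i\ge1}\kappa_iU^i_0$. By (i), therefore, $L_0>0$ whenever $\bar x$ exceeds a fixed constant. In that case $Q^0_0=\alpha$. By \eqref{dpp} and \eqref{slack}, $H(x)=H(U_0)+Q_0\cdot(x-U_0)$, so $Q_0\in\partial H(x)$ and $\partial_0^+H(x)=\alpha$. Thus $b$ is bounded.

(ii) We have $\alpha\le\partial_0^+H(U_t)\le Q^0_t$, and $Q^0_t=\alpha$ for $dL$-almost every $t$.

(iii) Fix $\eta>0$ and $m>1$. Now let $T=m\wedge\inf\{t:S^i_t\notin(1/m,m)\text{ for some }i\}$ and
$${\cal O}=\{t<T:\ U^0_t\ge b(Y_t)+\eta\}.$$
It suffices to show that ${\cal O}$ is a.s.\ Lebesgue-null. If $s\in{\cal O}$, then $Q^0_s=\alpha$ and
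\begin{equation}\label{flat}
Q_s\in\partial H(U_s+we_0)\quad\text{for all }w\ge-\eta .
\end{equation}
Put $X_t=e^{-\delta t}S^0_t(Q^0_t-\alpha)$, $s'=(s+h)\wedge T$ and $F_h=h^{-1}E\int_{\cal O}X_{s'}\,ds$. We estimate $F_h$ in two ways.

The process $X_t+\Gamma^0_t-\alpha(\delta-r_0)\int_0^te^{-\delta v}S^0_v\,dv$ is a martingale, and $X=0$ on ${\cal O}$. Hence
$$F_h=E\int_{(0,T]}\gamma_h(t)\big(\alpha(\delta-r_0)e^{-\delta t}S^0_t\,dt-d\Gamma^0_t\big),\qquad \gamma_h(t)=\frac{{\rm Leb}({\cal O}\cap[t-h,t))}{h}.$$
Here $\gamma_h\to{\bf 1}_{\cal O}$ almost everywhere. Also $\gamma_h(t)\to0$ whenever $U^0_{t-}=0$, and these times carry $d\Gamma^0$. Thus
\begin{equation}\label{lower}
\lim_{h\downarrow0}F_h=\alpha(\delta-r_0)E\int_{\cal O}e^{-\delta t}S^0_t\,dt .
\end{equation}

For $\varepsilon>0$, let $P'$ be the sum of the jumps of $P$ larger than $\varepsilon$, and $P''$ the compensated sum of the others. Then $U=k+(P'+P'')e_0+N$, where, by (i), $N$ is a continuous It\^o process with bounded coefficients. In the rest of this proof $\Delta$ denotes the increment over $(s,s']$. For $s\in{\cal O}$, take $w=\Delta P'-\eta$ in \eqref{flat}. Monotonicity of $\partial H$ gives
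$$\Delta Q\cdot\big(\Delta k+\Delta N+(\Delta P''+\eta)e_0\big)\le0 .$$
Now $-\Delta Q\cdot u_j=g_j(Q_{s'})-g_j(Q_s)\le g_j(Q_{s'})$, and $Q^0_{s'}=\alpha$ if $s+h\in{\cal O}$. Therefore
\begin{equation}\label{three}
\eta(Q^0_{s'}-\alpha)\le\sum_jg_j(Q_{s'})\Delta K^j+|\Delta Q||\Delta N|{\bf 1}_{\{s+h\notin{\cal O}\}}+|\Delta Q||\Delta P''| .
\end{equation}
We apply $h^{-1}E\int_{\cal O}ds$ to the three terms on the right.

The first gives at most $\sum_jE\int_{(0,T]}\sup_{t\le v\le t+h}g_j(Q_v)\,dK^j_t$. This tends to $0$ by \eqref{slack} and right-continuity.

For the other two, note that a supermartingale $M$ with values in $[0,c]$ satisfies
$$E(M_t-M_s)^2\le EM_t^2-EM_s^2+2c(EM_s-EM_t),\qquad s<t.$$
This applies to $M^i$ stopped at $T$. Up to $T$, the process $e^{\delta t}/S^i_t$ is a bounded It\^o process with bounded coefficients. Hence $E\int_0^T|\Delta Q|^2ds\le Ch$ for $h\le1$, with $C$ independent of $\varepsilon$. Moreover,
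$$E\int_0^T|\Delta N|^4ds\le C_\varepsilon h^2,\qquad E\int_0^T|\Delta P''|^2ds\le mh\int_{(0,\varepsilon]}z^2\,\Pi(dz).$$
By H\"older's inequality, the second term in \eqref{three} gives at most a constant times $(E\,{\rm Leb}\{s\in{\cal O}:s+h\notin{\cal O}\})^{1/4}$. This tends to $0$ by continuity of translations in $L^1$. We bound the third term by the Cauchy--Schwarz inequality and use $X_{s'}\le m(Q^0_{s'}-\alpha)$ to obtain
$$\lim_{h\downarrow0}F_h\le\frac m\eta\Big(Cm\int_{(0,\varepsilon]}z^2\,\Pi(dz)\Big)^{1/2}.$$
Letting $\varepsilon\downarrow0$ and comparing with \eqref{lower} proves (iii). \hfill$\Box$

\medskip
For $d=0$, (ii), (iii) and right-continuity say that $L$ reflects the surplus at the constant level $b$. The next result shows that, for nondegenerate noise, the prices in Theorem \ref{verif} are $Q_t=\nabla H(U_t)$ whenever all holdings are positive.

\begin{proposition}\label{C1}
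Suppose that $\sigma_0=0$ and that the Brownian part of $(P,R^1,\dots,R^d)$ has a nonsingular covariance matrix. Then $H$ is continuously differentiable on $(0,\infty)^{d+1}$.
\end{proposition}

\noindent{\bf Proof.} Let $x\in(0,\infty)^{d+1}$, $z,z'\in\partial H(x)$ and $w=z-z'$. By concavity it suffices to show that $w=0$. For an optimal $\xi$,
$$H(x)=J_0+H(U_0)\le H(x)-\sum_jg_j(z)K^j_0 .$$
Hence $g_j(z)K^j_0=0$ for all $j$, and $z\in\partial H(U_0)$. The same holds for $z'$.

Since $U$ is bounded, \eqref{tangent} holds with $s=0$ and $T=h$, for both $z$ and $z'$, and its right side is $O(h)$. Let $\ell,\ell'$ be the two affine functions. Then $|w\cdot(U_h-U_0)|\le(\ell-H)(U_h)+(\ell'-H)(U_h)$ and $|w\cdot u_j|\le g_j(z)+g_j(z')$. Therefore
$$E\Big|w_0P_h+\sum_iw_i\int_0^hU^i_{t-}dR^i_t\Big|=O(h).$$
After division by $\sqrt h$, the variable inside converges in law to the Brownian part of $w_0P_1+\sum_{i\ge1}w_iU^i_0R^i_1$, which must then vanish. So $w_0=0$ and $w_iU^i_0=0$ for $i\ge1$. If $U^i_0=0$, then $A^i_0>0$, and so $z_i=z_0=z'_0=z'_i$. \hfill$\Box$

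\section{\normalsize Optimal dividend problem without capital injections}

\noindent{\bf 4.1 Construction of a candidate solution}

\smallskip
Our candidate is $H_\beta$ at the cost for which a company with no reserves is worth nothing.

\begin{lemma}\label{root}
The function $\beta\mapsto H_\beta(0)$ is strictly decreasing on $(\alpha,\infty)$ and has a unique zero, namely
$$\beta^*=\alpha\max_{\xi\in\Xi_c(0)}\frac{\|L\|}{\|G\|}.$$
\end{lemma}

\noindent{\bf Proof.} The function is a finite supremum of affine functions, so it is convex and continuous. For the strategy $\xi^\varepsilon$ in the proof of Lemma \ref{exist}, the last term of \eqref{cost} is at most $\alpha(\delta-r_0)\varepsilon/\delta$. Taking first $\varepsilon$ and then $\beta-\alpha$ small gives $H_\beta(0)>0$.

Next we bound $\|G\|$ from below on $\Xi_c(0)$. Choose $\theta>0$ with $\psi(\theta)>\delta$. Apart from the controls, the drift of $e^{-\delta t-\theta\bar U_t}$ is at least
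$$e^{-\delta t-\theta\bar U_t}\Big(\psi(\theta)-\delta+\sum_i(\theta^2a_i-\theta r_i)U^i_t\Big).$$
This is nonnegative while $\bar U_t\le\varepsilon_0$, for some $\varepsilon_0>0$ independent of $\xi$. Only injections increase $\bar U$ among the controls. Hence $e^{-\delta t-\theta\bar U_t}+\theta\int_{[0,t]}e^{-\delta s}dG_s$ is a submartingale until $\bar U$ first exceeds $\varepsilon_0$. Optional stopping gives $1\le e^{-\theta\varepsilon_0}+\theta\|G\|$. So $\|G\|\ge\gamma$ for a constant $\gamma>0$, and $H_{\beta'}(0)\le H_\beta(0)-\gamma(\beta'-\beta)$ for $\beta'>\beta$. This proves that there is exactly one zero. The formula restates $\max_\xi(\alpha\|L\|-\beta^*\|G\|)=0$. \hfill$\Box$

\medskip
\noindent{\bf 4.2 Verification of optimality}

\begin{theorem}\label{main}
Under the assumptions of Section 2,
$$V_d(x)=H_{\beta^*}(x)\qquad\text{for all }x\ge0 .$$
The optimal strategies for $V_d$ are exactly the optimal strategies for $H_{\beta^*}$ stopped at $\tau=\inf\{t\ge0:U_t=0\}$. In particular, $V_d$ is concave, an optimal strategy exists, and Theorem \ref{verif} with $\beta=\beta^*$ characterizes optimality. With $b$ defined from $V_d$ by \eqref{b}, every optimal strategy satisfies, almost surely on $[0,\tau]$,
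$$\sum_i(\delta-r_i)U^i_t\le\mu,\qquad \int_{[0,\tau]}{\bf 1}_{\{U^0_t<b(Y_t)\}}dL_t=0,\qquad U^0_t\le b(Y_t)\ \text{for a.e.\ }t .$$
\end{theorem}

\noindent{\bf Proof.} Let $\beta=\beta^*$. Continue any strategy without injections after its ruin time by an optimal strategy from $\Xi_c(0)$. The result belongs to $\Xi_c(x)$, and its value is
$$E[J_\tau]+H_{\beta^*}(0)E[e^{-\delta\tau}]=E[J_\tau].$$
Hence $V_d\le H_{\beta^*}$.

Conversely, let $\xi$ be optimal for $H_{\beta^*}(x)$. By Lemma \ref{peck}, $G=0$ on $[0,\tau]$, so $\xi$ stopped at $\tau$ is admissible for $V_d$. By \eqref{dpp} and $H_{\beta^*}(0)=0$, its value is $E[J_\tau]=H_{\beta^*}(x)$. This proves the identity and shows that both constructions preserve optimality. The other assertions follow from Section 3. \hfill$\Box$

\medskip
The first bound says that the cost of carrying the reserves never exceeds the mean profit rate. Under the hypotheses of Proposition \ref{C1}, the theorem also shows that $V_d$ is continuously differentiable on $(0,\infty)^{d+1}$.

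\medskip
\noindent{\bf 4.3 A closed-form solution}

\smallskip
Suppose that $R^0\equiv0$. Let $W$ be the $\delta$-scale function of $\psi$. It vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$ and has Laplace transform $1/(\psi(\theta)-\delta)$. Put $Z(u)=1+\delta\int_0^uW(w)\,dw$ and $\overline Z(u)=\int_0^uZ(w)\,dw$. By [4, Theorem 2.1], a company that can hold only cash should pay dividends at the barrier $b^*$, and its value is $v$, where
$$\overline Z(b^*)=\mu/\delta,\qquad v(x_0)=\alpha\big(\mu/\delta-\overline Z(b^*-x_0)\big).$$
For $i\ge1$, define $Z_i$ in the same way as $Z$, with $\psi(\theta)$ and $\delta$ replaced by $\psi_i(\theta)=\psi(\theta)-a_i\theta$ and $\delta_i=\delta-r_i$.

\begin{theorem}\label{closed}
Suppose that $R^0\equiv0$ and $0\le r_i<\delta$ for $i\ge1$. Put
$$\kappa_i^*=\max_{0\le u\le b^*}\frac{Z(u)}{Z_i(u)} .$$
\begin{itemize}
\item[(i)] If $\kappa_i\ge\kappa_i^*$ for all $i$, then $\beta^*=\alpha Z(b^*)$ and $V_d(x_0,0)=v(x_0)$ for all $x_0\ge0$. From $(x_0,0)$ it is optimal to buy nothing and to use the barrier $b^*$.
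\item[(ii)] If $\kappa_i<\kappa_i^*$ for some $i$, then $V_d(x_0,0)>v(x_0)$ for all $x_0>0$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} Let $\xi^0$ buy nothing and reflect the cash in $[0,b^*]$. Put $D=b^*-U^0$ and $T_w=\inf\{t:D_t\ge w\}$. Write $E_u$ for expectation given $D_0=u$, and $E^i_u$ for the same when $P$ has exponent $\psi_i$. By Girsanov's theorem, the latter law is obtained from the density process $e^{-r_it}S^i_t$.

We use the following known facts. By [4, Section 3], $\xi^0$ has value $v$ when $\beta=\alpha Z(b^*)$, and $E_u\int e^{-\delta t}dG_t=Z(u)/(\delta W(b^*))$. Hence
\begin{equation}\label{mart}
e^{-\delta t}Z(D_t)+\delta W(b^*)\int_0^te^{-\delta s}dG_s\quad\text{is a martingale.}
\end{equation}
By [14, Chapter 8],
\begin{equation}\label{pass}
E^i_u[e^{-\delta_iT_w}]=Z_i(u)/Z_i(w),\qquad 0\le u\le w\le b^* .
\end{equation}
By the same chapter, if $\theta_0>0$ solves $\psi(\theta_0)=\delta$, then $e^{-\theta_0u}W(u)$ is nondecreasing and $\theta_0Z\ge\delta W$.

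(i) For $0\le u\le b^*$, let $m_i(u)=\sup_TE^i_u[e^{-\delta_iT}Z(D_T)]$, the supremum being over stopping times. Two copies of $D$ driven by the same path keep their order and never move apart. So $m_i$ is Lipschitz. By optimal stopping theory and the change of measure, $e^{-\delta t}S^i_tm_i(D_t)$ is a supermartingale, and the entrance time of $\{m_i=Z\}$ is optimal. This set contains $b^*$ because $Z$ is increasing. We claim that
\begin{equation}\label{sand}
Z\le m_i\le\kappa_i^*Z .
\end{equation}

Put $\chi=r_iZ-a_i\delta W$. If $a_i\ne0$, then $P$ has a Brownian part and $Z$ is $C^2$ on $[0,b^*]$. In all cases \eqref{mart} and Girsanov's theorem give, for $T\le T_{b^*}$,
\begin{equation}\label{dynkin}
E^i_u[e^{-\delta_iT}Z(D_T)]=Z(u)+E^i_u\int_0^Te^{-\delta_it}\chi(D_t)\,dt .
\end{equation}

Suppose first that $r_i\ge a_i\theta_0$. Since $r_i\ge0$ and $\theta_0Z\ge\delta W$, we have $\chi\ge0$. Then $T_{b^*}$ is optimal, and \eqref{pass} and \eqref{dynkin} show that $Z/Z_i$ is nondecreasing. Its value at $0$ is $1$. Hence $m_i=\kappa_i^*Z_i\le\kappa_i^*Z$.

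Otherwise $a_i>0$ and $\chi'=\delta(r_iW-a_iW')\le\delta(r_i-a_i\theta_0)W\le0$. A copy of $D$ that starts lower stays lower and reaches $b^*$ later. So \eqref{dynkin} shows that $m_i-Z$ is nonincreasing. Thus $\{m_i=Z\}=[w,b^*]$ for some $w$, and $m_i(0)=Z(w)/Z_i(w)\le\kappa_i^*$. It follows that $m_i-Z\le\kappa_i^*-1\le(\kappa_i^*-1)Z$. This proves \eqref{sand}.

Now let $\beta=\alpha Z(b^*)$, $Q^0=\alpha Z(D)$ and $Q^i=\alpha m_i(D)$. By \eqref{mart} and \eqref{sand}, $Q$ is a price system. Dividends are paid only when $Q^0=\alpha$, and capital is injected only when $Q^0=\beta$. The measure $d\Gamma^0$ is a multiple of $e^{-\delta t}dG_t$, and $U^i\equiv0$ for $i\ge1$. So $Q$ supports $\xi^0$, and $H_\beta(x_0,0)=v(x_0)$ by Theorem \ref{verif}. Since $v(0)=0$, we have $\beta=\beta^*$. Theorem \ref{main} now gives (i).

(ii) Clearly $V_d(\cdot,0)\ge v$. Suppose that equality holds at some $x_0>0$. Then $\xi^0$ stopped at ruin is optimal from $(x_0,0)$. By Theorems \ref{main} and \ref{verif} there is a price system with $Q_t\in\partial H_{\beta^*}(U_t)$ before ruin. By \eqref{dpp} and the Markov property, $V_d(U_t)=v(U^0_t)$ for $t<\tau$. The differentiable function $v$ thus touches $V_d(\cdot,0)$ from below at $U^0_t$, so $Q^0_t=v'(U^0_t)=\alpha Z(D_t)$.

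Let $\varsigma$ be the first time at which $D=0$. The event $\{\varsigma<\tau\}$ has positive probability because $\mu>0$. For $w<b^*$, let $T$ be the first time from $\varsigma$ on at which $D=w$. On that event, optional stopping, $Q^0\le Q^i\le\kappa_iQ^0$ and \eqref{pass} give
$$\alpha\kappa_i\ge Q^i_\varsigma\ge E\Big[e^{-\delta(T-\varsigma)}\frac{S^i_T}{S^i_\varsigma}Q^0_T\,\Big|\,{\cal F}_\varsigma\Big]=\alpha\frac{Z(w)}{Z_i(w)} .$$
Hence $\kappa_i\ge\kappa_i^*$ for all $i$, a contradiction. \hfill$\Box$

\medskip
The criterion tests each asset separately, whatever the correlations between the assets. If $a_i=0$, then $\kappa_i^*=Z(b^*)/Z_i(b^*)$, which does not depend on the volatility $\sigma_i$.

\medskip
\noindent{\bf 4.4 Exponential claims}

\smallskip
The identity of Theorem \ref{main} has a counterpart for the classical insurance model. In this subsection only, let $P$ be a subordinator with finite mean minus an independent compound Poisson process of positive rate, whose claims are exponential with mean $1/\eta$. Ruin now occurs at $\tau=\inf\{t:\bar U_{t-}+\Delta P_t<0\}$. The value $V_d(x)$ is the supremum of $E[J_{\tau-}]$ over strategies with $G\equiv0$ and $U\ge0$ on $[0,\tau)$.

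\begin{proposition}
In this model, assume \eqref{ass} and $\mu\eta>\delta$. There is a unique $\beta^*>\alpha$ with $H_{\beta^*}(0)=\beta^*/\eta$, and $V_d(x)=H_{\beta^*}(x)$ for $x\ge0$. In particular, $V_d$ is concave and an optimal strategy exists.
\end{proposition}

\noindent{\bf Proof.} Paying out all income and injecting every claim is a strategy in $\Xi_c(0)$ with $U\equiv0$. With it in place of $\xi^\varepsilon$, the proofs of Lemma \ref{exist}, of \eqref{dpp}, and of Lemma \ref{peck} up to \eqref{jump} are unchanged. It also shows that $H_\beta(0)\to\alpha\mu/\delta$ as $\beta\downarrow\alpha$. So $H_\beta(0)-\beta/\eta$ decreases strictly and continuously from a positive value to $-\infty$, which determines $\beta^*$.

For any strategy, the compensation formula and the lack of memory of the claims give
$$E[e^{-\delta\tau}(\bar U_{\tau-}+\Delta P_\tau)^-]=E[e^{-\delta\tau}]/\eta .$$
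Hence, at cost $\beta^*$, selling everything at $\tau$, injecting the deficit and continuing optimally from $0$ adds nothing to the expected reward. So $V_d\le H_{\beta^*}$.

For the converse, take an optimal $\xi\in\Xi_c(x)$. By \eqref{jump}, $G$ first jumps at $\tau$, where it covers exactly the deficit, no dividend is paid and $U_\tau=0$. In view of \eqref{dpp}, it remains to show that the continuous part $G^c$ vanishes. Each $U^i/S^i$ now has finite variation, so its continuous part does not charge its zero set. On $\{U=0\}$ this gives $dA^{i,c}=dB^{i,c}$, and both vanish by mutual singularity. The cash equation then gives $dG^c\le dL^c$ on $\{U=0\}$, since the drift of $P$ is nonnegative. This set carries $dG$, and $dG$ and $dL$ are mutually singular. Hence $G^c=0$. \hfill$\Box$

\section{\normalsize Solution to the problem without constraints}

We return to the assumptions of Section 2, with $\beta^*$ as in Lemma \ref{root}. This one number decides whether the company should ever be rescued, whatever its portfolio.

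\begin{theorem}
For every $\beta>\alpha$ and $x\ge0$,
$$V_*(x)=H_{\beta\wedge\beta^*}(x)=\max\{V_d(x),H_\beta(x)\}.$$
If $\beta\ge\beta^*$, the optimal strategies for $V_d$ are optimal for $V_*$. If $\beta\le\beta^*$, so are those for $H_\beta$. When $\beta>\beta^*$, no optimal strategy injects capital. When $\beta<\beta^*$, every optimal strategy has $\tau=\infty$ almost surely.
\end{theorem}

\noindent{\bf Proof.} Clearly $V_*\ge\max\{V_d,H_\beta\}$. Put $\beta'=\beta\wedge\beta^*$. Continue an admissible pair $(\xi,\tau)$ after $\tau$ by an optimal strategy for $H_{\beta'}(0)$, and evaluate the result at cost $\beta'$. With $J$ computed at cost $\beta$, this gives
$$E[J_\tau]+(\beta-\beta')E\int_{[0,\tau]}e^{-\delta t}dG_t+H_{\beta'}(0)E[e^{-\delta\tau}]\le H_{\beta'}(x).$$
The second and third terms are nonnegative, the third by Lemma \ref{root}. So $V_*\le H_{\beta'}$. If $\beta\le\beta^*$, then $H_{\beta'}=H_\beta$. If $\beta\ge\beta^*$, then $H_{\beta'}=V_d$ by Theorem \ref{main}. This proves the formula and the optimality of the stated strategies. For an optimal pair the second and third terms must vanish. Since $H_\beta(0)>0$ for $\beta<\beta^*$, the last two assertions follow. \hfill$\Box$

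\end{document}
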